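\documentclass[paper=a4,fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\title{\Large Local regression without shape regularity:\\ the price of uniform adaptation and the role of dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local averaging is most accurate when the size and shape of the cell are tuned separately at each point. We ask whether this tuning can be learned from the data, in sup-norm. The benchmark is the best uniform bias--variance bound over all local maps made of hyper-rectangles centered at the query point, with the bias measured by the variation of the regression function on the cell. The regression function is only assumed bounded, the noise is sub-Gaussian, and the design density is known and bounded from below. The answer depends on the dimension $d$. For $d\le 3$, an explicit estimator attains the benchmark up to a factor of order $(\log n/\log\log n)^{d-1}$. For $d\ge4$, \emph{every} estimator misses it by a power of $n$ at some Lipschitz function, already with a uniform design and Gaussian noise. In the plane, the order $\log n/\log\log n$ is optimal and is attained by a regression tree. For periodic functions, it remains the optimal order when the benchmark allows centered convex cells of every orientation. From dimension three on, the bound of the best axis-aligned tree can exceed the benchmark by a power of $n$. Finally, for Lipschitz functions controlled at each point by $k<d$ coordinates that may change with the point, the minimax sup-norm rate is the $k$-dimensional one if and only if $k\le2$.
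\end{abstract}

\section{Introduction}

Let $g(x)=\EE[Y|X=x]$ be the regression function of a real response $Y$ on covariates $X\in[0,1]^d$, to be estimated from $n$ independent observations. A \emph{local map} attaches to each point $x$ a cell $\mathcal V(x)$, and the associated estimator $\hat g_{\mathcal V}(x)$ is the mean of the responses observed in that cell. Bettinger, Portier and Saumard \cite{BPS} prove a deviation bound that holds for all such maps at once. For hyper-rectangles that are not too small and a design density bounded from below, their argument gives, with high probability and for all $x$,
\begin{equation}\label{eq:bps}
|\hat g_{\mathcal V}(x)-g(x)|\lesssim\sqrt{\frac{\log n}{n\lambda(\mathcal V(x))}}+\sup_{y\in\mathcal V(x)}|g(y)-g(x)|,
\end{equation}
where $\lambda$ denotes volume. For the worst Lipschitz function, this bound is optimized by almost isotropic, or \emph{shape-regular}, cells. For a given function, it may be far better to stretch each cell in the directions along which $g$ varies little. The last section of \cite{BPS} makes this point and leaves open the design of splitting rules that would find such cells.

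When the candidate cells at a point are nested, the best one can be mimicked. This is the ideal spatial adaptation of \cite{DJ}, achieved for local averages in \cite{LMS,GN}. Cells of different shapes are not nested. Selection rules for them are given in \cite{KLP,GL08,Lep15}, but the bias term that these works attach to a cell also depends on the behavior of $g$ outside the cell. Adaptation to anisotropic classes in integrated loss is known for tensor wavelets \cite{Neu} and optimal dyadic trees \cite{Don}, and piecewise anisotropic classes are treated in \cite{JR,XGT}. The closest result on trees is \cite{XCT}, where CART is shown to attain local anisotropic rates at all points simultaneously. That result requires sufficient impurity decrease and further structural conditions, and the smoothness in direction $j$ may depend only on $x_j$. Unknown orientations have been studied within specific models, such as composite functions \cite{JLT} and rotated product densities \cite{LR}.

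To our knowledge, the underlying question has remained open: \emph{can a single estimator be as accurate in sup-norm as the best local map, whatever the regression function?} We answer it for cells centered at the query point, bounded $g$, sub-Gaussian noise and a known design density bounded from below. Write $r_n(g)$ for the best uniform bound that \eqref{eq:bps} provides with centered hyper-rectangles, and put
\[
\Lambda_n=\frac{\log n}{\log\log n}.
\]
Our main result (Theorem \ref{th:price}) is that $r_n(g)$ can be attained up to logarithmic factors if and only if $d\le3$. For $d\le 3$, an explicit estimator loses at most a factor of order $\Lambda_n^{d-1}$, and this order is optimal for $d\le2$. For $d\ge4$, there are two Lipschitz functions with $r_n(g)\le2(\log n/n)^{1/5}$ such that every estimator has an error of order at least $n^{-1/6}$ on one of them. All statistical lower bounds hold with a uniform design and Gaussian noise.

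The positive part rests on a rigidity property of low dimensions. We assume no regularity of $x\mapsto\mathcal V(x)$. Yet if \emph{every} point has a large cell on which $g$ is almost constant, these cells must fit together, and up to dimension three this forces $g$ to be close to a fixed linear space. We develop this idea in three directions.

\begin{enumerate}[label=(\roman*)]
\item \emph{Trees} (Theorem \ref{th:tree}). In the plane, a data-driven regression tree attains the optimal factor $\Lambda_n$. For $d\ge3$, there are Lipschitz functions for which no axis-aligned tree brings \eqref{eq:bps} within a fixed power of $n$ of $r_n(g)$, even if the splitting rule knows $g$.
\item \emph{Local sparsity} (Theorem \ref{th:sparse}). Suppose that at each point, $g$ satisfies a Lipschitz condition involving only $k<d$ coordinates. The minimax sup-norm rate is the one of dimension $k$ when $k\le2$. When $k\ge3$, the effective dimension is at least $\min(d,\lfloor4k/3\rfloor)$.
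\item \emph{Oblique cells} (Theorem \ref{th:oblique}). For periodic functions in the plane, the optimal factor is still $\Lambda_n$ when the benchmark may use any symmetric convex cell at each point. Learning an arbitrary field of orientations therefore costs only a constant factor more.
\end{enumerate}

Section \ref{s:back} fixes the setting and defines the benchmark. Section \ref{s:upper} gives the estimator and its deviation bound, and Section \ref{s:price} gives the lower bounds. Points (i)--(iii) are treated in Section \ref{s:appli}, and Section \ref{s:persp} lists what remains open. The proofs are in the Appendix.

\section{Mathematical background}\label{s:back}

\subsection{Regression set-up}

We write $Y=g(X)+\varepsilon$, where $g:[0,1]^d\to[-1,1]$ is a Borel function, and we use the following assumptions.
\begin{itemize}[leftmargin=2.5em]
\item[(D)] The observations $(X_i,Y_i)_{i\le n}$ are independent copies of $(X,Y)$, and $n\ge16$.
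\item[(E)] For all $s\in\RR$, $\EE[\exp(s\varepsilon)|X]\le\exp(s^2\sigma^2/2)$.
\item[(X)] The vector $X$ has a density $f_X\ge b>0$ on $[0,1]^d$.
\end{itemize}
The estimators may use $f_X$, $b$ and $\sigma$. The lower bounds are proved in the following special case.
\begin{itemize}[leftmargin=2.5em]
\item[(U)] Assumption (D) holds, $X$ is uniform on $[0,1]^d$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$.
\end{itemize}
The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(d,b,\sigma)$. We write $\osc(u,A)=\sup_Au-\inf_Au$, and $\|\cdot\|_\infty$ is the supremum over all points. Expectations of suprema are outer expectations when necessary. To \emph{truncate} an estimator is to project its values on $[-1,1]$.

For a bounded Borel function $W$ on $[0,1]^d$, the integral $\int Wg$ is estimated without bias by
\[
\hat I(W)=\frac1n\sum_{i=1}^n\frac{W(X_i)Y_i}{f_X(X_i)}.
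\]

\subsection{Centered local maps and the ideal error}

Let $\mathcal R(x)$ be the family of cells $[0,1]^d\cap\prod_j[x_j-h_j,x_j+h_j]$, with half-widths $h\in(0,1]^d$. The volume of such a cell lies between $\prod_jh_j$ and $\prod_j\min(1,2h_j)$.

\begin{definition}
The \emph{ideal error} of $g$ is
\[
r_n(g)=\sup_{x\in[0,1]^d}\ \inf_{V\in\mathcal R(x)}\left\{\sqrt{\frac{\log n}{n\lambda(V)}}+\sup_{y\in V}|g(y)-g(x)|\right\}.
\]
Under (U), the \emph{price of adaptation} is
\[
\Pi_n(d)=\inf_{\hat g}\ \sup_{\|g\|_\infty\le1}\frac{\EE_g\|\hat g-g\|_\infty}{r_n(g)},
\]
where the infimum runs over all estimators.
\end{definition}

We always have $\sqrt{\log n/n}\le r_n(g)\le3$. The infimum is inside the supremum, so every point chooses its own cell. By \eqref{eq:bps}, a statistician who is told these cells obtains a uniform error of order at most $r_n(g)$ by truncated local averaging. In \cite{BPS}, the last term of \eqref{eq:bps} is further bounded by a sum of side lengths weighted by directional Lipschitz constants. Our upper bounds hold a fortiori with that larger quantity.

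Some form of centering is needed. For a step function on $[0,1]$ with a jump at an unknown point of $[1/4,3/4]$, every point lies in an interval of length $1/4$ on which the function is constant, yet uniform consistency is impossible. On the other hand, a cell that keeps $x$ at a fixed relative distance from its faces contains a centered cell of comparable volume.

\begin{definition}\label{def:flat}
For $t,\mu>0$, the function $g$ is \emph{$(t,\mu)$-flat} if every $x$ has a cell $V\in\mathcal R(x)$ with $\lambda(V)\ge\mu$ and $|g-g(x)|\le t$ on $V$.
\end{definition}

Every $g$ is $(t,\mu)$-flat with
\begin{equation}\label{eq:tmu}
t=2r_n(g),\qquad\mu=\frac{\log n}{nt^2}.
\end{equation}

\section{A deviation bound in dimension at most three}\label{s:upper}

For a box $Q=\prod_{j=1}^m[a_j^0,a_j^1]$, the \emph{mixed difference} of a function $u$ is the alternating sum over the corners,
\[
\Delta_Qu=\sum_{e\in\{0,1\}^m}(-1)^{e_1+\dots+e_m}\,u(a_1^{e_1},\dots,a_m^{e_m}).
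\]
Suppose that $g$ is $(t,\mu)$-flat and that $Q$ has volume much smaller than $\mu$. The cell of any point of $Q$ is then longer than $Q$ in at least one direction. If this direction were the same at all points, $\Delta_Qg$ would be of order $t$. Up to dimension three, this conclusion survives when the direction changes from point to point.

\begin{lemma}\label{lem:mixed}
Let $m\le3$, $t>0$, let $Q\subset\RR^m$ be a closed box and let $u:Q\to\RR$. Suppose that for every $p\in Q$, the inequality $|u-u(p)|\le t$ holds
\begin{enumerate}[label=(\alph*),nosep]
\item on a neighborhood of $p$ in $Q$, and
\item on an axis-parallel segment through $p$ that joins two opposite faces of $Q$.
\end{enumerate}
Then $|\Delta_Qu|\le252\,t$.
\end{lemma}

Small mixed differences are what Smolyak's sparse grid approximation \cite{Smo} requires. We use it in the slowly growing base
\[
q=1+\lceil(\log n)^{(d-1)/6}\rceil .
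\]
For $l\ge0$, let $E_l$ be the operator that averages a function over each of the $q^l$ equal subintervals of $[0,1]$. Set $D_0=E_0$, $D_l=E_l-E_{l-1}$ for $l\ge1$, and
\[
S_J=\sum_{l_1+\dots+l_d\le J}D_{l_1}\otimes\dots\otimes D_{l_d}.
\]
This is an orthogonal projection. Denote its kernel by $K_J(x,y)$ and its rank by $N_J$.

\begin{proposition}\label{prop:approx}
Let $d\le3$. If $g$ is $(t,\mu)$-flat and $q^J\ge2^dq^{d-1}/\mu$, then
\[
\|g-S_Jg\|_\infty\le252\,d\,(J+1)^{d-1}\,t.
\]
\end{proposition}

The local choice of the cells is thus replaced by the choice of one integer $J$, which we make by a rule of Goldenshluger--Lepski type \cite{GL11}. For $J$ in $\mathcal J=\{J\ge0:N_J\le n/\log n\}$, define
\begin{gather*}
\hat g_J(x)=\hat I(K_J(x,\cdot)),\qquad s_J=C_0\sqrt{\frac{N_J\log n}n},\\
B(J)=\max_{J'\in\mathcal J,\,J'\ge J}\big(\|\hat g_J-\hat g_{J'}\|_\infty-2s_{J'}\big)_+,
\end{gather*}
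where $C_0$ is the constant of Lemma \ref{lem:bern} for $A=d+1$. Let $\hat J$ be the smallest minimizer of $B(J)+2s_J$, and let $\hat g$ be the truncation of $\hat g_{\hat J}$.

\begin{theorem}\label{th:upper}
Let $d\le3$ and grant (D), (E) and (X). For every $g$ with $\|g\|_\infty\le1$, with probability at least $1-1/n$,
\[
\|\hat g-g\|_\infty\le C\,\Lambda_n^{d-1}\,r_n(g).
\]
\end{theorem}

The estimator $\hat g_J$ is a signed combination of weighted local averages over fixed grids, and $\hat g$ is computable in polynomial time. It never tries to identify the ideal cells. For $d=1$ the theorem is classical \cite{LMS,GN}.

\section{The price of adaptation}\label{s:price}

\subsection{Leading example}

Let $d\ge4$ and $\tau\in(0,1]$, and let $x^\circ$ be the center of the cube. Put $\rho_j(x)=\min(\tau,|x_j-1/2|)$ and
\[
u_1=\tau-\rho_1,\qquad u_2=\tau-\rho_2,\qquad v_1=\rho_3,\qquad v_2=\rho_4.
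\]
With $\wedge$ and $\vee$ denoting minimum and maximum, consider the $1$-Lipschitz functions
\begin{equation}\label{eq:gadget}
g_0=(u_1\wedge v_1)\vee(u_2\wedge v_2),\qquad g_1=g_0\vee(u_1\wedge u_2).
\end{equation}
At every point, the value of either function is certified by three coordinates: two bound it from below, two bound it from above, and the two pairs overlap. However, $g_0$ and $g_1$ differ only where all four coordinates are close to $1/2$. The construction borrows the notion of certificate from Boolean complexity \cite{BW}.

\begin{proposition}\label{prop:four}
Grant (U), let $d\ge4$ and take $\tau=n^{-1/6}$. Then $r_n(g_i)\le2(\log n/n)^{1/5}$ for $i=0,1$, whereas every estimator $\tilde g$ satisfies
\[
\max_{i=0,1}\EE_{g_i}|\tilde g(x^\circ)-g_i(x^\circ)|\ge c\,n^{-1/6}.
\]
\end{proposition}

\subsection{A logarithmic obstruction in the plane}

In the plane, two flat functions that agree outside a small set can still drift apart by $t$ at each of about $\Lambda_n$ successive aspect ratios.

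\begin{proposition}\label{prop:two}
Grant (U) and let $d\ge2$. For $n$ large enough, there are $t>0$ and two $1$-Lipschitz functions $g_0,g_1$, bounded by $1$, such that $r_n(g_i)\le4t$ and every estimator $\tilde g$ satisfies
\[
\max_{i=0,1}\EE_{g_i}|\tilde g(x^\circ)-g_i(x^\circ)|\ge c\,\Lambda_n\,t.
\]
\end{proposition}

\subsection{The critical dimension}

Together with Theorem \ref{th:upper}, the two examples give our main result.

\begin{theorem}\label{th:price}
Grant (U). For $n$ large enough,
\[
\Pi_n(1)\asymp1,\qquad\Pi_n(2)\asymp\Lambda_n,\qquad\Lambda_n\lesssim\Pi_n(3)\lesssim\Lambda_n^2,
\]
and
\[
\Pi_n(d)\gtrsim\frac{n^{1/30}}{(\log n)^{1/5}}\qquad\text{for all }d\ge4.
\]
In particular, the ideal error is attainable up to a power of $\log n$ if and only if $d\le3$.
\end{theorem}

\section{Applications and extensions}\label{s:appli}

\subsection{Regression trees}

A \emph{tree} is a finite partition of $[0,1]^d$ obtained by recursive axis-aligned splits. It is \emph{dyadic} if all splits are at midpoints. For a tree $\mathcal T$, the uniform version of \eqref{eq:bps} is
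\[
R_n(\mathcal T,g)=\max_{A\in\mathcal T}\left\{\sqrt{\frac{\log n}{n\lambda(A)}}+\osc(g,A)\right\}.
\]
For $d=2$, let $\hat{\mathcal T}$ minimize $R_n(\mathcal T,\hat g)$ over dyadic trees, where $\hat g$ is the estimator of Theorem \ref{th:upper}. Only finitely many trees matter, since the trivial one has value at most $3$. Let $\hat g^{\rm tree}$ be the truncated mean of the responses in each leaf of $\hat{\mathcal T}$, with $0/0=0$.

\begin{theorem}\label{th:tree}
\begin{enumerate}[label=(\roman*)]
\item Let $d=2$. For every $g$ with $\|g\|_\infty\le1$, some dyadic tree satisfies $R_n(\mathcal T,g)\le54\,r_n(g)$. Under (D), (E) and (X), with probability at least $1-2/n$,
\[
\|\hat g^{\rm tree}-g\|_\infty\le C\Lambda_nr_n(g).
\]
\item Let $d\ge3$. For $n$ large enough, there is a $1$-Lipschitz function $g$, bounded by $1$, such that every tree satisfies $R_n(\mathcal T,g)\ge c\,(n/\log n)^{1/24}\,r_n(g)$.
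\end{enumerate}
\end{theorem}

Part (ii) is a statement about the bound $R_n$, and it covers every splitting rule. It uses the three families of skew rods known from binary space partitions \cite{PY}. In dimension three, the ideal error is therefore attainable up to logarithms, but not by optimizing \eqref{eq:bps} over trees.

\subsection{Locally sparse Lipschitz functions}

Let $\mathcal G_{k,d}$ be the class of functions $g:[0,1]^d\to[-1,1]$ such that every $x$ has a set $S(x)$ of at most $k$ coordinates with
\begin{equation}\label{eq:sparse}
|g(y)-g(x)|\le\max_{j\in S(x)}|y_j-x_j|\qquad\text{for all }y\in[0,1]^d.
\end{equation}
Taking half-widths $(\log n/n)^{1/(k+2)}$ on $S(x)$ and $1$ elsewhere gives
\begin{equation}\label{eq:rsparse}
r_n(g)\le2(\log n/n)^{1/(k+2)}.
\end{equation}
This is the minimax sup-norm rate for Lipschitz functions of $k$ variables \cite{Sto}. Let $\mathcal M_n(k,d)=\inf_{\tilde g}\sup_{g\in\mathcal G_{k,d}}\EE_g\|\tilde g-g\|_\infty$.

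\begin{theorem}\label{th:sparse}
Grant (U), fix $1\le k<d$, and let $n$ be large enough.
\begin{enumerate}[label=(\roman*),nosep]
\item If $k\le2$, then $\mathcal M_n(k,d)\asymp(\log n/n)^{1/(k+2)}$.
\item If $k\ge3$, then $\mathcal M_n(k,d)\gtrsim n^{-1/(D+2)}$, where $D=\min(d,\lfloor4k/3\rfloor)>k$.
\end{enumerate}
\end{theorem}

\subsection{Oblique cells in the plane}

We now let $d=2$ and allow the cells to rotate. To avoid boundary effects, $g$ is here a $\mathbb Z^2$-periodic Borel function. Let $\mathcal K$ be the family of compact convex sets $K=-K\subset[-1/2,1/2]^2$ of positive area, and define
\[
r_n^{\rm conv}(g)=\sup_{x\in\RR^2}\ \inf_{K\in\mathcal K}\left\{\sqrt{\frac{\log n}{n\lambda(K)}}+\sup_{y\in x+K}|g(y)-g(x)|\right\}.
\]
This benchmark amounts to choosing a full bandwidth matrix at every point.

\begin{theorem}\label{th:oblique}
Let $d=2$ and grant (D), (E) and (X). There is an estimator $\hat g^{\rm conv}$ such that, for every periodic $g$ with $\|g\|_\infty\le1$, with probability at least $1-1/n$,
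\[
\|\hat g^{\rm conv}-g\|_\infty\le C\Lambda_n\,r_n^{\rm conv}(g).
\]
Under (U) and for $n$ large enough, $\inf_{\tilde g}\sup_g\EE_g\|\tilde g-g\|_\infty/r_n^{\rm conv}(g)\asymp\Lambda_n$, the supremum being over these functions.
\end{theorem}

The proof uses a comparison principle in place of a fixed linear space. Two cells on which $g$ takes different values cannot cross, so a long cell forces its neighbors to be almost parallel to it. As a result, any two flat functions can be compared at a point through one kernel, taken from a family of polynomial size. The estimator selects a nearly flattest function that agrees with the data on this family.

As an illustration, let $g=\psi\circ G$. Assume that $\psi$ is $\gamma$-H\"older and bounded by $1$, and that $G$ is periodic with a $(\beta-1)$-H\"older gradient, where $0<\gamma\le1<\beta\le2$. Rectangles with side $h$ along $\nabla G(x)$ and side $h^{1/\beta}$ across show that $r_n^{\rm conv}(g)$ is at most of order $(\log n/n)^{\gamma/(2\gamma+1+1/\beta)}$. This is the rate found in \cite{JLT}. Theorem \ref{th:oblique} attains it within a factor $\Lambda_n$ without using the composite structure.

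\section{Perspective}\label{s:persp}

Several questions remain open. In dimension three, our bounds on $\Pi_n(3)$ differ by a factor $\Lambda_n$, and we do not know whether the price for oblique cells is polylogarithmic. The exponents in our polynomial lower bounds are not claimed to be sharp. Propositions \ref{prop:four} and \ref{prop:two} measure the bias by the variation of $g$ on the cell, and they do not decide whether the larger bound based on directional Lipschitz constants can be matched in higher dimension. Finally, the upper bounds use the design density, and we have no efficient algorithm for $\hat g^{\rm conv}$.

\begin{thebibliography}{99}\small
\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{BPS} J. Bettinger, F. Portier and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.
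\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BW} H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. \emph{Theoret. Comput. Sci.} 288, 2002.
\bibitem{CFM} L. Caffarelli, M. Feldman and R. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. \emph{J. Amer. Math. Soc.} 15, 2002.
\bibitem{Don} D. Donoho. CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25, 1997.
\bibitem{DJ} D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 1994.
\bibitem{GL08} A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. \emph{Bernoulli} 14, 2008.
\bibitem{GL11} A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 2011.
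\bibitem{GN} A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 1997.
\bibitem{JR} S. Jeong and V. Ro\v{c}kov\'a. The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{JLT} A. Juditsky, O. Lepski and A. Tsybakov. Nonparametric estimation of composite functions. \emph{Ann. Statist.} 37, 2009.
\bibitem{KLP} G. Kerkyacharian, O. Lepski and D. Picard. Nonlinear estimation in anisotropic multi-index denoising. \emph{Probab. Theory Related Fields} 121, 2001.
\bibitem{Lep15} O. Lepski. Adaptive estimation over anisotropic functional classes via oracle approach. \emph{Ann. Statist.} 43, 2015.
\bibitem{LMS} O. Lepski, E. Mammen and V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. \emph{Ann. Statist.} 25, 1997.
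\bibitem{LR} O. Lepski and G. Rebelles. Structural adaptation in the density model. \emph{Math. Stat. Learn.} 3, 2020.
\bibitem{Neu} M. Neumann. Multivariate wavelet thresholding in anisotropic function spaces. \emph{Statist. Sinica} 10, 2000.
\bibitem{PY} M. Paterson and F. Yao. Optimal binary space partitions for orthogonal objects. \emph{J. Algorithms} 13, 1992.
\bibitem{Smo} S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} 4, 1963.
\bibitem{Sto} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{XCT} Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.
\bibitem{XGT} Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
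\end{thebibliography}

\appendix

\section{Proof of the results stated in Section \ref{s:upper}}

\subsection*{Proof of Lemma \ref{lem:mixed}}

Put $s=2t$. Call an axis-parallel segment joining opposite faces of $Q$ \emph{flat} if the oscillation of $u$ on it is at most $s$. By (b), every point lies on a flat segment. This settles the case $m=1$.

For $m=2$, a non-flat row and a non-flat column would meet at a point lying on no flat segment. Hence
\begin{equation}\label{eq:rowcol}
\text{either all rows are flat or all columns are flat,}
\end{equation}
and $|\Delta_Qu|\le2s$.

For $m=3$, write $Q=Q'\times I$ with $Q'=[x_0,x_1]\times[y_0,y_1]$, and set $H(z)=\Delta_{Q'}u(\cdot,\cdot,z)$. It suffices to bound $\osc(H,I)$. Let $V$ be the set of $p\in Q'$ such that $\{p\}\times I$ is flat. At every height $z$, each point of $Q'\setminus V$ lies on a flat row or a flat column of the slice $Q'\times\{z\}$. Every slice is of at least one of three types:
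\begin{enumerate}[label=(\arabic*),nosep]
\item it has no flat column;
\item it has no flat row;
\item it has both a flat row and a flat column.
\end{enumerate}
We claim that $|H(z)-H(z')|\le36s$ whenever $z$ and $z'$ have a common type.

\emph{Types (1) and (2).} By symmetry, consider type (1). For $y\in\{y_0,y_1\}$, let $\delta(y,z)=u(x_1,y,z)-u(x_0,y,z)$. If $(x_0,y)$ and $(x_1,y)$ both belong to $V$, then $|\delta(y,z)-\delta(y,z')|\le2s$. Otherwise row $y$ is flat at both heights, and the same bound holds. Hence $|H(z)-H(z')|\le4s$.

\emph{Type (3).} Every flat row meets every flat column. So $u$ has oscillation at most $3s$ on their union, and in particular on $(Q'\setminus V)\times\{z\}$. The same holds at height $z'$. If $V=\emptyset$, then $|H(z)|$ and $|H(z')|$ are at most $6s$. If $V=Q'$, then $|H(z)-H(z')|\le4s$.

In the remaining case, the connected set $Q'$ contains a point $p$ in the closure of both $V$ and $Q'\setminus V$. By (a) at $(p,z)$ and $(p,z')$, there are $p_0\in V$ and $p_1\notin V$ with $|u(p_0,\zeta)-u(p_1,\zeta)|\le s$ for both $\zeta=z$ and $\zeta=z'$. It follows that $|u(p_1,z)-u(p_1,z')|\le3s$, and then that $|u(p',z)-u(p',z')|\le9s$ for all $p'\notin V$. The last bound is also true for $p'\in V$. Summing over the four corners proves the claim.

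The range of $H$ is therefore covered by three intervals of length $36s$. By (a), every $z$ has a neighborhood on which $|H-H(z)|\le2s$. Suppose that a number $a$ lies between two values of $H$, at distance at least $3s$ from its range. Then $\{H<a\}$ and $\{H>a\}$ split $I$ into two non-empty open sets, which is impossible. Thus $(\inf H,\sup H)$ is covered by three intervals of length $42s$, and $\osc(H,I)\le126s=252t$. \qed

\subsection*{Proof of Proposition \ref{prop:approx}}

Since $\sum_{l\le J}D_l=E_J$, induction on $d$ gives
\[
\mathrm{Id}-S_J=\sum_{m=1}^d\ \sum_{l_1+\dots+l_m=J}D_{l_1}\otimes\dots\otimes D_{l_{m-1}}\otimes(\mathrm{Id}-E_{l_m})\otimes\mathrm{Id}\otimes\dots\otimes\mathrm{Id}.
\]
There are at most $d(J+1)^{d-1}$ terms. Fix one of them and let $T=\{m\}\cup\{j<m:l_j\ge1\}$.

In one variable, $D_0u(x)$ is an average of values of $u$. For $l\ge1$, $D_lu(x)$ is an average of differences $u(a)-u(a')$ with $|a-a'|\le q^{1-l}$. Likewise, $(\mathrm{Id}-E_l)u(x)$ is an average of such differences with $|a-a'|\le q^{-l}$. Hence our term, applied to $g$ at any point, is an average of mixed differences in the coordinates of $T$, up to sign, with the other coordinates frozen. The sides $(a_j)_{j\in T}$ of the boxes involved satisfy
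\[
\prod_{j\in T}a_j\le q^{d-1-J}\le2^{-d}\mu.
\]
Take a point of such a box, and let $h$ be the half-widths of its cell. The volume of the cell is at most $\prod_{j\in T}2h_j$, so $\prod_{j\in T}h_j\ge2^{-d}\mu$. Therefore $h_j\ge a_j$ for some $j\in T$, which is condition (b) of Lemma \ref{lem:mixed}. Condition (a) holds because a cell is a neighborhood of its center in $[0,1]^d$. So each term is bounded by $252t$. \qed

\subsection*{Proof of Theorem \ref{th:upper}}

Let $n_0=1$ and $n_l=q^l-q^{l-1}$ for $l\ge1$. For fixed $x$, the kernels of the $D_l$ are orthogonal, and the kernel of $D_l$ has both squared $L_2$-norm and sup-norm equal to $n_l$. Therefore
\[
\|K_J(x,\cdot)\|_\infty\le\|K_J(x,\cdot)\|_2^2=N_J=\sum_{l_1+\dots+l_d\le J}\prod_jn_{l_j}.
\]
Summing first over $l_d$ gives $q^J\le N_J\le(J+1)^{d-1}q^J$. As $x$ and $J\in\mathcal J$ vary, there are at most $n^{d+1}$ distinct kernels. By Lemma \ref{lem:bern}, with probability at least $1-1/n$,
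\[
\|\hat g_J-S_Jg\|_\infty\le s_J\qquad\text{for all }J\in\mathcal J.
\]
We work on this event.

Take $(t,\mu)$ as in \eqref{eq:tmu}, so that $1/(36n)\le\mu\le1/4$. Let $J^*$ be the smallest integer with $q^{J^*}\ge2^dq^{d-1}/\mu$. Then $q^{J^*}\le(2q)^d/\mu$. The choice of $q$ ensures that $q^d\lesssim\Lambda_n^{d-1}$, and that $(J+1)^{d-1}\lesssim\Lambda_n^{d-1}$ for all $J\in\mathcal J\cup\{J^*\}$. Hence
\begin{equation}\label{eq:NJ}
\frac{N_{J^*}\log n}n\lesssim\Lambda_n^{2(d-1)}t^2.
\end{equation}
If $J^*\notin\mathcal J$, the left-hand side exceeds $1$, and the theorem follows from $\|\hat g-g\|_\infty\le2$.

Otherwise, Proposition \ref{prop:approx} provides $\beta\lesssim\Lambda_n^{d-1}t$ such that $\|g-S_Jg\|_\infty\le\beta$ for all $J\ge J^*$ in $\mathcal J$. Since $s_J$ increases with $J$, we get $B(J^*)\le2\beta$. By the definitions of $B$ and $\hat J$,
\[
\|\hat g_{\hat J}-\hat g_{J^*}\|_\infty\le B(\hat J\wedge J^*)+2s_{\hat J\vee J^*}\le2\big(B(J^*)+2s_{J^*}\big).
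\]
Thus $\|\hat g-g\|_\infty\le5\beta+5s_{J^*}$, and \eqref{eq:NJ} concludes the proof. \qed

\section{Proof of the results stated in Section \ref{s:price}}

\subsection*{Proof of Proposition \ref{prop:four}}

By distributivity, the functions in \eqref{eq:gadget} can also be written as
\[
g_1=(u_1\vee u_2)\wedge(u_1\vee v_2)\wedge(v_1\vee u_2),\qquad g_0=g_1\wedge(v_1\vee v_2).
\]
So each $g_i$ is both a maximum of minima of pairs and a minimum of maxima of pairs. By inspection, every pair in the first representation of $g_i$ shares a variable with every pair in the second.

Fix $x$, and choose in each representation a pair attaining $g_i(x)$. Let $P$ and $P'$ be the corresponding sets of coordinates. Since each $\rho_j$ is $1$-Lipschitz, for all $y$,
\[
g_i(x)-\max_{j\in P}|y_j-x_j|\le g_i(y)\le g_i(x)+\max_{j\in P'}|y_j-x_j|.
\]
As $|P\cup P'|\le3$, we have $g_i\in\mathcal G_{3,d}$, and \eqref{eq:rsparse} bounds $r_n(g_i)$.

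Next, $0\le g_1-g_0\le\tau$, and the difference equals $\tau$ at $x^\circ$. If $g_1(x)>g_0(x)$, then $u_1\wedge u_2>u_j\wedge v_j$ for $j=1,2$, which forces $u_1\wedge u_2>v_1\vee v_2$. In particular $u_1,u_2>0$ and $v_1,v_2<\tau$, so $|x_j-1/2|<\tau$ for all $j\le4$. Therefore $n\|g_1-g_0\|_2^2\le n\tau^2(2\tau)^4=16$, and Lemma \ref{lem:two} applies. \qed

\subsection*{Proof of Proposition \ref{prop:two}}

The functions will depend on two coordinates only, and all other half-widths are taken equal to $1$. Set
\[
\eta=n^{-1/4},\qquad Q=(\log n)^4,\qquad\mu=Q\eta,\qquad t=\sqrt{\frac{\log n}{n\mu}},\qquad N=\log_Q\frac1\eta=\frac{\Lambda_n}{16}.
\]
Take $n$ so large that $Q\ge5$, $\mu\le1$, $t\le\eta$ and $tN\le1$. Let $\xi_j(x)=\eta\vee\dist(x_j,1/2+\mathbb Z)$ and $M=\xi_2\vee(\eta/\xi_1)$, and define
\[
g_0=t\log_Q(1/\xi_2),\qquad g_1=t\log_Q(1/M).
\]
These functions take values in $[0,tN]$. They are $1$-Lipschitz, because $\log\xi_2$ and $\log M$ are $(1/\eta)$-Lipschitz.

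\emph{Ideal errors.} Fix $x$, and write $\xi_j',M'$ for the values at another point $x'$. We have
\begin{equation}\label{eq:ratio}
|x_j'-x_j|\le(\xi_j/2)\vee\mu\quad\Longrightarrow\quad\frac1{2Q}\le\frac{\xi_j'}{\xi_j}\le2Q.
\end{equation}
This is clear if $\xi_j\ge2\mu$. Otherwise $\xi_j'\ge\eta\ge\xi_j/(2Q)$ and $\xi_j'\le\xi_j+Q\eta\le2Q\xi_j$.

For $g_0$, take $h_1=1$ and $h_2=(\xi_2/2)\vee\mu$. By \eqref{eq:ratio}, $|g_0-g_0(x)|\le2t$ on this cell. For $g_1$, take $h_1=(\xi_1/2)\vee\mu$ and $h_2=\mu/h_1\le2Q\eta/\xi_1$. On this cell, \eqref{eq:ratio} gives
\[
M'\le\xi_2+2Q\eta/\xi_1\le(1+2Q)M,\qquad M\le\xi_2'+2Q\eta/\xi_1\le(1+4Q^2)M',
\]
so $|g_1-g_1(x)|\le3t$. In both cases $h_1h_2\ge\mu$. Hence $r_n(g_i)\le4t$.

\emph{Testing.} We have $g_0(x^\circ)=tN$ and $g_1(x^\circ)=0$. The two functions agree outside $\{\xi_1\xi_2<\eta\}$, a set of volume at most $4\eta(1+\log(1/\eta))$. Therefore
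\[
n\|g_0-g_1\|_2^2\lesssim nt^2N^2\eta\log n=\frac{N^2(\log n)^2}Q\le1,
\]
and Lemma \ref{lem:two} applies. \qed

\subsection*{Proof of Theorem \ref{th:price}}

Since $\|\hat g-g\|_\infty\le2$ and $r_n(g)\ge1/n$, Theorem \ref{th:upper} also holds in expectation. This gives the upper bounds. The lower bounds for $d\ge2$ follow from Propositions \ref{prop:four} and \ref{prop:two}. For $d=1$, combine \eqref{eq:rsparse} with Lemma \ref{lem:stone}. \qed

\section{Proof of the results stated in Section \ref{s:appli}}

\subsection*{Proof of Theorem \ref{th:tree}}

\emph{Part (i), existence of the tree.} Take $(t,\mu)$ as in \eqref{eq:tmu}, and let $\nu$ be the power of $2$ in $(\mu/8,\mu/4]$. The half-widths of every cell satisfy $h_1h_2\ge\nu$. Hence \eqref{eq:rowcol} holds in every closed rectangle of area $\nu$, where flat means an oscillation of at most $2t$.

Let $R$ be a closed dyadic rectangle of area at least $\nu$. Its \emph{horizontal strips} are its closed dyadic subrectangles of full width and area $\nu$. Its \emph{vertical strips} are those of full height and area $\nu$. Let $\alpha(R)$ be the supremum of the oscillations of $g$ along the columns of the horizontal strips. Let $\beta(R)$ be the same quantity for the rows of the vertical strips.

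We claim that $\min(\alpha(R),\beta(R))\le6t$. Suppose that $\beta(R)>2t$. Then some vertical strip has a non-flat row, so by \eqref{eq:rowcol} the rectangle $R$ has a flat column of full height. In a horizontal strip, either all columns are flat, or all rows are flat and each of them meets that column. In both cases the columns of the strip have oscillation at most $6t$. This proves the claim.

We grow the tree while maintaining $\max(\alpha,\beta)\le12t$. This holds at the root, since all half-widths are at least $\mu/2\ge\nu$. If $\lambda(R)>\nu$ and $\alpha(R)\le6t$, halve the width of $R$. In a child, each column of a horizontal strip is the union of two such columns of $R$ with a common endpoint, so $\alpha\le12t$. The vertical strips of a child are vertical strips of $R$, so $\beta$ does not increase. If instead $\alpha(R)>6t$, then $\beta(R)\le6t$ and we halve the height.

We stop at area $\nu$. A leaf is then its own horizontal and vertical strip, so its oscillation is at most $24t$. Thus $R_n(\mathcal T,g)\le(\sqrt8+24)t\le54r_n(g)$.

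\emph{Part (i), the estimator.} For every tree, $|R_n(\mathcal T,\hat g)-R_n(\mathcal T,g)|\le2\|\hat g-g\|_\infty$. By Theorem \ref{th:upper}, with probability at least $1-1/n$,
\[
R_n(\hat{\mathcal T},g)\le54r_n(g)+4\|\hat g-g\|_\infty\lesssim\Lambda_nr_n(g).
\]
There are at most $4n^2$ dyadic rectangles of area at least $1/n$. Apply Chernoff's bound to their counts, the sub-Gaussian tail bound conditionally on the covariates, and a union bound. For a large enough constant $C_1$, the following holds with probability at least $1-1/n$. Every dyadic rectangle $A$ with $\lambda(A)\ge C_1\log n/n$ contains at least $nb\lambda(A)/2$ observations, and the mean of the noise on $A$ is at most $C\sqrt{\log n/(n\lambda(A))}$ in absolute value.

On such leaves, the error is at most $CR_n(\hat{\mathcal T},g)$. If some leaf is smaller, then $R_n(\hat{\mathcal T},g)\ge C_1^{-1/2}$, and the bound follows from truncation.

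\emph{Part (ii).} We use the first three coordinates only, with the $\ell_\infty$ distance. Let $h=(\log n/n)^{1/4}$ and $s=1/\lceil h^{-2/3}\rceil$, with $n$ so large that $8h\le s\le1/4$. Let $Z=s(\mathbb Z+1/4)$ and $Z'=s(\mathbb Z+3/4)$. Let $\Gamma$ be the union of the segments of $[0,1]^3$ defined by one of the conditions
\[
(x_2,x_3)\in Z\times Z',\qquad(x_3,x_1)\in Z\times Z',\qquad(x_1,x_2)\in Z\times Z'.
\]
Distinct segments are at distance at least $s/2$. Put $g=(s/8-\dist(\cdot,\Gamma))_+$.

For a point within $s/4$ of a segment, take half-width $1$ along that segment and $h$ in the two other directions. This cell stays at distance at least $s/8$ from the other segments, so $g$ deviates by at most $h$ on it. For any other point, $g$ vanishes on the cube of half-width $s/8$. All these cells have volume at least $ch^2$, so $r_n(g)\lesssim h$.

Now take any tree and descend from the root, always moving to a larger child. Stop at a leaf, or as soon as one of the three sides is shorter than $4s$. The node $R$ reached has its three sides at least $2s$. Let $j$ be the direction of the shortest one. The interior of $R$ contains a point of a segment of $\Gamma$ with direction $j$. Let $A\subset R$ be the leaf containing this point, and let $\omega=\osc(g,A)$.

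Suppose that $\omega<s/8$. Then $g\ge s/8-\omega>0$ on the convex set $A$, which therefore lies within distance $\omega$ of that segment. In particular $A\ne R$, so $R$ is not a leaf and its $j$-th side is shorter than $4s$. Hence $\lambda(A)\le16s\omega^2$, and
\[
R_n(\mathcal T,g)\ge\omega+\frac{h^2}{4\omega\sqrt s}\ge hs^{-1/4}.
\]
In all cases $R_n(\mathcal T,g)\ge\min(s/8,hs^{-1/4})\gtrsim h^{5/6}$. It remains to note that $h^{-1/6}=(n/\log n)^{1/24}$. \qed

\subs*{}\subsection*{Proof of Theorem \ref{th:sparse}}

\emph{Part (i).} Let $g\in\mathcal G_{k,d}$, which is $1$-Lipschitz by \eqref{eq:sparse}. Fix $k+1\le3$ coordinates and freeze the others. At every point $x$, one of these $k+1$ coordinates is outside $S(x)$, and $g$ is constant on the corresponding line through $x$. So Lemma \ref{lem:mixed} applies for every $t>0$, and all mixed differences of order $k+1$ vanish.

Let $E^{(j)}$ denote integration over $x_j$. In the expansion
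\[
g=\sum_{T\subset\{1,\dots,d\}}\prod_{j\in T}(\mathrm{Id}-E^{(j)})\prod_{j\notin T}E^{(j)}g,
\]
the terms with $|T|>k$ are therefore zero. Hence $g$ is a linear combination of the $1$-Lipschitz functions $g_T=\prod_{j\notin T}E^{(j)}g$ with $|T|\le k$, and the coefficients depend only on $(k,d)$.

Let $m=\lceil(n/\log n)^{1/(k+2)}\rceil$. On each cell $A$ of the grid of mesh $1/m$ in the coordinates of $T$, estimate $g_T$ by $\hat I(\mathbf 1_A/\lambda(A))$. By Lemma \ref{lem:bern}, with probability at least $1-1/n$, all these estimates have uniform error at most $1/m+C\sqrt{m^k\log n/n}$. Combining them and truncating gives the upper bound. The lower bound is Lemma \ref{lem:stone}.

\emph{Part (ii).} Split $k$ coordinates into blocks $B_1,B_2,B_3$ of sizes at least $\lfloor k/3\rfloor$. Let $B_4$ consist of $D-k\le\lfloor k/3\rfloor$ further coordinates. Any three blocks contain at most $k$ coordinates. In \eqref{eq:gadget}, replace $\rho_i$ by $\min(\tau,\max_{j\in B_i}|x_j-1/2|)$, with $\tau=n^{-1/(D+2)}$.

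The proof of Proposition \ref{prop:four} shows that $g_0,g_1\in\mathcal G_{k,d}$, that they differ by $\tau$ at $x^\circ$, and that $n\|g_1-g_0\|_2^2\le n\tau^2(2\tau)^D=2^D$. Lemma \ref{lem:two} concludes the proof. \qed

\subsection*{Proof of Theorem \ref{th:oblique}}

In this proof, flatness refers to Definition \ref{def:flat} with the cells $x+K$, $K\in\mathcal K$. Fix a smooth, even probability density $\varphi$ supported in $[-1/4,1/4]$, and let $\varphi_h=\varphi(\cdot/h)/h$.

The first lemma says that averages over parallel vertical segments are almost affine in the abscissa. It relies on the fact that non-crossing segments have Lipschitz directions, which is familiar from optimal transport \cite{CFM}.

\begin{lemma}\label{lem:fan}
Let $t>0$ and let $u:\RR^2\to\RR$ be bounded and Borel. Suppose that every point $p$ has a neighborhood on which $|u-u(p)|\le t$. Suppose also that every $p\in[-1,1]^2$ with $|u(p)|>2t$ has a slope $\theta(p)\in[-1,1]$ such that $|u-u(p)|\le t$ on the segment $\{p+s(1,\theta(p)):|s|\le1\}$. Set $\Phi(s)=\int u(s,y)\varphi(y)\,dy$ and $M=\sup_{|y|\le1}|u(0,y)|$. Then, for $|s|\le1/4$,
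\[
|\Phi(s)+\Phi(-s)-2\Phi(0)|\le C(t+s^2M),
\]
where $C$ depends only on $\varphi$.
\end{lemma}

\begin{proof}
The assumptions also hold for $-u$. So it suffices to prove the inequality with $u_+=u\vee0$ in place of $u$ in the definition of $\Phi$.

Say that $p$ has \emph{mark} $j\ge1$ if $|u(p)-8jt|\le t$. Marked points of $[-1,1]^2$ have segments, and the segments of points with different marks are disjoint. If $u$ takes values on both sides of $8jt$ on a connected set, then this set carries mark $j$. Indeed, it would otherwise be split into the relatively open sets $\{u<8jt-t\}$ and $\{u>8jt+t\}$. Consequently,
\begin{equation}\label{eq:marks}
\text{on a connected set carrying at most $m$ marks, }\osc u_+\le8(m+1)t.
\end{equation}

By compactness, points of $\{0\}\times[-1,1]$ with different marks are at a distance bounded from below. We may thus choose a longest sequence $y_1<\dots<y_m$ in $[-1,1]$, possibly empty, such that the points $(0,y_i)$ are marked and consecutive marks differ. These points cut $[-1,1]$ into closed intervals. By maximality, each interval carries at most two marks.

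Consecutive segments are disjoint, so $|\theta(0,y_{i+1})-\theta(0,y_i)|\le y_{i+1}-y_i$. Let $\Theta$ interpolate these slopes linearly and be constant outside $[y_1,y_m]$, with $\Theta=0$ if $m=0$. Then $\Theta$ is $1$-Lipschitz and $|\Theta|\le1$. For $|s|\le1/4$, the map $y\mapsto y+s\Theta(y)$ is an increasing bi-Lipschitz bijection of $\RR$.

Fix $|y|\le1/2$, and let $I$ be an interval of the subdivision containing $y$. The fiber
\[
\Gamma_y=\{(s,y+s\Theta(y)):|s|\le1/4\}
\]
is contained in $[-1/4,1/4]\times[-3/4,3/4]$. It lies between the segments attached to those endpoints of $I$ that are among the $y_i$.

Let $p\in\Gamma_y$ have mark $j$. Either $j$ is the mark of one of these endpoints, or the segment of $p$ avoids their segments and therefore meets $\{0\}\times I$. In both cases, $8jt$ is within $2t$ of a value of $u_+$ on $\{0\}\times I$. By \eqref{eq:marks}, these values span at most $24t$. So $\Gamma_y$ carries at most four marks, and $\osc(u_+,\Gamma_y)\le40t$.

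A change of variables now gives
\[
\left|\int u_+(s,y)\varphi(y)\,dy-\int_{-1/2}^{1/2}u_+(0,y)\,\varphi(y+s\Theta(y))\,(1+s\Theta'(y))\,dy\right|\le40t.
\]
The second integral is a smooth function of $s$, with second derivative at most $CM$ in absolute value. The lemma follows.
\end{proof}

The next proposition is the comparison principle. Recall from Lemma \ref{lem:bern} the notation $\kappa(W)=\|W\|_2^2\vee\|W\|_\infty$, with norms taken on $[0,1]^2$.

\begin{proposition}\label{prop:compare}
There are universal constants $A,C,n_*$ and, for each $n\ge n_*$, a family $\mathcal W$ of at most $n^A$ bounded Borel functions on $[0,1]^2$ with the following property. Let $g_0,g_1$ be periodic, Borel, bounded by $1$ and $(t,\mu)$-flat, with $\mu\ge1/n$, and put $f=g_0-g_1$. For every $x$, there is $W\in\mathcal W$ such that
\[
\kappa(W)\le\frac{C\Lambda_n^2}\mu,\qquad\Big|f(x)-\int Wf\Big|\le C\Lambda_nt+\frac12\|f\|_\infty+\frac2n.
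\]
\end{proposition}

\begin{proof}
Let $F=\|f\|_\infty$, $\epsilon=(\log n)^{-1/2}\le1/2$ and $q=1+\lceil(\log n)^{1/6}\rceil$.

\emph{Step 1: normalization.} By John's theorem \cite{Ball}, a symmetric convex body $K$ in the plane satisfies $E\subset K\subset\sqrt2E$ for some centered ellipse $E$. So the cells of $g_0$ and $g_1$ at $x$ contain ellipses centered at $x$, of area exactly $\mu/2$. Diagonalize the two quadratic forms simultaneously. We obtain coordinates $z\mapsto x+Tz$ in which these ellipses have semi-axes $\sqrt2(L,1)$ and $\sqrt2(1,L)$, for some $L\ge1$, and
\[
|\det T|=\frac\mu{4\pi L}.
\]
The map $T$ sends the convex hull of $\pm Le_1,\pm Le_2$, of area $2L^2$, into $[-1/2,1/2]^2$. Hence $L\le2\pi/\mu$. Until Step 4 we work in the new coordinates. There, all cells have area at least $4\pi L$, and
\begin{equation}\label{eq:cross}
|g_0-g_0(0)|\le t\ \text{ on }[-L,L]\times[-1,1],\qquad|g_1-g_1(0)|\le t\ \text{ on }[-1,1]\times[-L,L].
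\end{equation}

\emph{Step 2: averages of $g_0$ hardly depend on the width.} Fix $h\in[1,L]$ and put $\ell=L/(2h)$. Let $p\in[-\ell,\ell]\times[-h,h]$ satisfy $|g_0(p)-g_0(0)|>2t$. By \eqref{eq:cross}, its cell $p+K$ avoids $[-L,L]\times\{0\}$.

The set $K$ contains no point $(a,a')$ with $|a|\le\ell$ and $|a'|\ge h$. Indeed, a suitable multiple of such a point would belong to $K$ and would move $p$ onto $[-2\ell,2\ell]\times\{0\}$, and $2\ell\le L$. Since $K$ has area greater than $4\ell h=2L$, it must then contain a point $(\ell,a')$, and $|a'|<h$.

So Lemma \ref{lem:fan} applies to $u(s,y)=g_0(\ell s,hy)-g_0(0)$. Moreover $M\le t+2F$, by the second part of \eqref{eq:cross}. Put $\alpha(h)=\int g_0(0,y)\varphi_h(y)\,dy$. If $wh\le\epsilon L$, then $\varphi_w$ is even and supported in $[-\epsilon\ell/2,\epsilon\ell/2]$. Averaging the inequality of the lemma gives
\begin{equation}\label{eq:width}
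\Big|\int(\varphi_w\otimes\varphi_h)\,g_0-\alpha(h)\Big|\le C(t+\epsilon^2F).
\end{equation}
The same holds for $g_1$ with the two coordinates exchanged.

\emph{Step 3: telescoping.} Let $N=1\vee\lfloor\log_q(\epsilon L)\rfloor$, so that $N\le C\Lambda_n$. Define
\[
W_N=\sum_{j=0}^{N-1}\varphi_{q^{N-1-j}}\otimes\varphi_{q^j}-\sum_{j=1}^{N-1}\varphi_{q^{N-j}}\otimes\varphi_{q^j}.
\]
This kernel is symmetric in the two coordinates. If $N\ge2$, then \eqref{eq:width} applies to each term. The values $\alpha(q^j)$ cancel for $j\ge1$, and $|\alpha(1)-g_0(0)|\le t$ by \eqref{eq:cross}. By symmetry, for $i=0,1$,
\[
\Big|\int W_Ng_i-g_i(0)\Big|\le CN(t+\epsilon^2F).
\]
For $N=1$, this follows directly from \eqref{eq:cross}. Since $N\epsilon^2\le C/\log\log n$, taking $n_*$ large enough yields
\[
\Big|f(0)-\int W_Nf\Big|\le C\Lambda_nt+F/2.
\]

\emph{Step 4: size of the kernel.} We have $\int\varphi_a\varphi_{a'}\le\|\varphi\|_\infty/(a\vee a')$. So two terms of the same sum in $W_N$, with indices $j$ and $j'$, have inner product at most $Cq^{1-N}q^{-|j-j'|}$. As $q^{N+1}\ge\epsilon L$, both $\|W_N\|_2^2$ and $\|W_N\|_\infty$ are at most
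\[
CNq^{1-N}\le\frac{CNq^2}{\epsilon L}.
\]
In the original coordinates, the kernel is $W=|\det T|^{-1}W_N(T^{-1}(\cdot-x))$. Since $W_N$ is supported in $[-L/4,L/4]^2$, the kernel $W$ is supported in $x+[-1/4,1/4]^2$. It can therefore be periodized without overlap, and
\[
\kappa(W)\le\frac{CNq^2}{\epsilon\mu}\le\frac{C\Lambda_n(\log n)^{5/6}}\mu\le\frac{C\Lambda_n^2}\mu.
\]

\emph{Step 5: discretization.} The kernels obtained above have $x\in[0,1]^2$, $N\le n$, entries of $T$ in $[-1,1]$, and $|\det T|\ge\mu^2/(8\pi^2)\ge n^{-3}$. The function $W_N$ and its gradient are bounded by $CN$. Hence, for fixed $N$, the kernel depends on $(x,T)$ in a Lipschitz way in sup-norm, with a constant polynomial in $n$. So these kernels admit a $(1/n)$-net $\mathcal W$ in sup-norm, of cardinality at most $n^A$. Replacing $W$ by a nearest element of $\mathcal W$ changes $\int Wf$ by at most $2/n$, and preserves the bound on $\kappa(W)$ up to a constant.
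\end{proof}

We can now prove the theorem. For $n<n_*$, the zero estimator suffices after enlarging $C$. For $n\ge n_*$, let $\mathcal W'=\{W\in\mathcal W:\kappa(W)\le n/\log n\}$, and let $s(W)$ be as in Lemma \ref{lem:bern}.

For each integer $i$ with $1/n\le2^{-i}\le4$, consider the periodic Borel functions $u$ with $\|u\|_\infty\le1$ and $r_n^{\rm conv}(u)\le2^{-i}$. Their vectors $(\int Wu)_{W\in\mathcal W'}$ form a bounded subset of a finite-dimensional space. Choose a finite list $\mathcal H_i$ of such functions whose vectors approximate all the others within $s(W)$ in each coordinate. Call $u$ \emph{compatible} if
\[
\Big|\hat I(W)-\int Wu\Big|\le2s(W)\qquad\text{for all }W\in\mathcal W'.
\]
Let $\hat g^{\rm conv}$ be the first compatible element of $\mathcal H_i$, for the largest $i$ for which there is one. Set $\hat g^{\rm conv}=0$ if there is none.

Work on the event of Lemma \ref{lem:bern} for $\mathcal W'$, and write $r=r_n^{\rm conv}(g)$. The list $\mathcal H_i$ with $r\le2^{-i}<2r$ contains a compatible function. Hence $r_n^{\rm conv}(\hat g^{\rm conv})\le2r$, and $f=\hat g^{\rm conv}-g$ satisfies $|\int Wf|\le3s(W)$ for all $W\in\mathcal W'$. Both $g$ and $\hat g^{\rm conv}$ are $(t,\mu)$-flat with $t=3r$ and $\mu=\log n/(nt^2)$.

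We may assume that $\Lambda_nt$ is below a small constant, since otherwise $\|f\|_\infty\le2$ is enough. Then $\mu\ge1/n$, and the kernels given by Proposition \ref{prop:compare} satisfy
\[
\kappa(W)\frac{\log n}n\le C\Lambda_n^2t^2\le1.
\]
So they belong to $\mathcal W'$, and $s(W)\lesssim\Lambda_nt$. It follows that $|f(x)|\le C\Lambda_nt+\|f\|_\infty/2$ for every $x$. Taking the supremum over $x$ proves the deviation bound. The bound in expectation follows as in Theorem \ref{th:price}.

For the lower bound, note that the two functions in the proof of Proposition \ref{prop:two} are periodic. With the half-widths $h_1,h_2$ chosen there, the rectangle $\prod_j[-h_j/2,h_j/2]$ belongs to $\mathcal K$ and has area at least $\mu$. Hence $r_n^{\rm conv}(g_i)\le4t$, and the same testing argument applies. \qed

\section{Auxiliary results}

\begin{lemma}\label{lem:bern}
Grant (D), (E) and (X), and let $\|g\|_\infty\le1$. Let $\mathcal W$ be a fixed family of at most $n^A$ Borel functions with $\kappa(W):=\|W\|_2^2\vee\|W\|_\infty\le n/\log n$. There is a constant $C_0=C_0(A,b,\sigma)$ such that, with probability at least $1-1/n$, for all $W\in\mathcal W$,
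\[
\Big|\hat I(W)-\int Wg\Big|\le s(W):=C_0\sqrt{\frac{\kappa(W)\log n}n}.
\]
\end{lemma}

\begin{proof}
By (E), there is $a=a(\sigma)$ such that $\EE[|Y|^p|X]\le p!\,a^p$ for all integers $p\ge2$. The variable $Z=W(X)Y/f_X(X)$ has mean $\int Wg$, and $\EE|Z|^p\le p!\,a^p(\kappa(W)/b)^{p-1}$. By Bernstein's inequality \cite[Theorem 2.10]{BLM}, with probability at least $1-2e^{-z}$,
\[
\Big|\hat I(W)-\int Wg\Big|\le2a\sqrt{\frac{\kappa(W)z}{bn}}+\frac{a\kappa(W)z}{bn}.
\]
Take $z=(A+2)\log n$ and use a union bound.
\end{proof}

The last two statements are standard. The first is the two-point bound \cite[Theorem 2.2]{Tsy}, since under (U) the Kullback--Leibler divergence between the two sample distributions is $n\|g_0-g_1\|_2^2/(2\sigma^2)$. The second is due to Stone \cite{Sto}.

\begin{lemma}\label{lem:two}
Under (U), for all $g_0,g_1$, every point $x$ and every estimator $\tilde g$,
\[
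\max_{i=0,1}\EE_{g_i}|\tilde g(x)-g_i(x)|\ge\frac{|g_0(x)-g_1(x)|}8\exp\left(-\frac{n\|g_0-g_1\|_2^2}{2\sigma^2}\right).
\]
\end{lemma}

\begin{lemma}\label{lem:stone}
Under (U), let $1\le k\le d$, and consider the functions of $(x_1,\dots,x_k)$ that are bounded by $1$ and $1$-Lipschitz for the $\ell_\infty$ distance. For $n$ large enough, the minimax sup-norm risk over this class is at least $c(\log n/n)^{1/(k+2)}$.
\end{lemma}

\end{document}
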